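# Laundering Open-Source Language Model Watermarks with Clean Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christ, Gunn, Malkin and Raykova watermark an open-source language model by adding $\mathcal N(0,\varepsilon^2)$ noise to its output biases, and detect the watermark from the distinct tokens of a text. An adversary who also holds a clean corpus with $K$ distinct tokens can always publish that corpus undetected. We ask how many more distinct tokens the watermarked model lets it publish. For a Zipf source with exponent $1/\alpha$, a large alphabet, and the best detector that reads only the key and the text, the answer is
$$K\exp\left(-2\alpha\varepsilon\sqrt{2\ln K}\right)$$
up to a polylogarithmic factor. The upper bound holds for arbitrary networks and unbounded adversaries, under a decay condition on the prior of the biases. The lower bound is one attack that defeats all such detectors. The answer drops to $K^{1/2\pm o(1)}$ if the detector also reads the original biases, or if the Gaussian key is replaced by a sparse one.

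## 1 Introduction

A watermark for an open-source model must survive an adversary who holds the weights. Christ, Gunn, Malkin and Raykova [CGMR24] give the first unremovability proof in this setting. They add a secret Gaussian vector $\Delta$ to the last-layer biases, and their detector $\mathsf{TextDetect}$ sums $\Delta$ over the distinct tokens of a text.

Their adversary receives only the watermarked model. A real adversary also has some human text, and fine-tuning on such text weakens this watermark in experiments [GJSV25]. No detector can stop the adversary from publishing its clean text. What one can ask is whether the model lets it *stretch* that text. Could it mix a small clean corpus with model output, and obtain a much larger body of text that passes as unwatermarked? We call this *laundering*.

We measure text in the unit that $\mathsf{TextDetect}$ uses, the number of distinct tokens, so that repetition earns nothing. If the corpus has $K$ distinct tokens and the undetected output has $K+G$, the adversary's *gain* is $G$. Our only quality requirement is that the output avoid *junk* tokens, those whose original bias is very low.

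**Our contributions.** We determine the largest possible gain for a source obeying Zipf's law with exponent $1/\alpha$, where $0<\alpha<1$.

| Key | The detector reads | Largest gain against the best detector | Theorems |
|---|---|---|---|
| Gaussian | key and text | $Ke^{-2\alpha\varepsilon\sqrt{2\ln K}}$, within a factor $O(\ln^{2+\alpha}K)$ | 1, 4 |
| Sparse | key and text | $K^{1/2\pm o(1)}$ | 2, 5 |
| Gaussian | key, text and original biases | $K^{1/2\pm o(1)}$ | 3, 5 |

The first row is our main result. Its upper bound says that the model cannot enlarge a clean corpus by any constant fraction. This needs a new detector, since $\mathsf{TextDetect}$ allows a gain of $\Omega(K)$. Its lower bound says that $K^{1-o(1)}$ extra tokens can nevertheless be hidden from every test of the key against the text. The other two rows give two ways to reduce the gain to about $\sqrt K$.

The upper bounds in the first two rows apply to context-dependent networks of any architecture. In all three rows the adversary may retrain any weights and edit the output at will. By comparison, the text guarantee of [CGMR24] covers changes to the biases only, allows no corpus, and relies on approximation and independence assumptions. Our modelling assumption is a prior on the original biases.

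## 2 Technical Overview

**Why fresh tokens carry the watermark (Lemma 1).** Under Zipf's law, tokens of bias $b$ occur with density proportional to $e^{-\alpha b}$. A token with a given published bias is therefore more likely to have been pushed up by $a$ than down by $a$, by a factor $e^{2\alpha a}$. Call a token *fresh* if it is absent from the corpus. Absence is further evidence of a low original bias, so for fresh tokens the corpus only increases this factor.

**Testing both tails (Theorem 1).** In unwatermarked text, a predictable number of tokens have $\Delta_t\le-a$, and about equally many have $\Delta_t\ge a$. An adversary who enlarges the vocabulary must fill the lower tail, and the corpus supplies only its own share. Each lower-tail token obtained from the model brings about $e^{2\alpha a}$ upper-tail tokens with it. The gain is thus at most about $Ke^{-2\alpha a}$. The tails remain large enough to count until $a\approx\varepsilon\sqrt{2\ln K}$.

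**Cancelling the watermark (Theorem 4).** Let $\varphi$ be the Gaussian density. Adding rare fresh tokens adds roughly a multiple of $\varphi(\Delta)e^{\alpha\Delta}$ to the histogram of key values. Suppose the adversary could delete corpus tokens with probability $ce^{\alpha\Delta}-\gamma$. The net change would then be $\gamma\varphi$, which looks like additional clean text.

The adversary does not know $\Delta$. But for a token seen exactly once, the published weight is $e^\Delta$ times a Gamma variable. We invert this noise by moment matching, and obtain a deletion rule that is accurate for all $|\Delta|\le\varepsilon\sqrt{2\ln K}$. Keeping the rule's probabilities in $[0,1]$ over this range produces the same exponent as the upper bound.

**Reaching $\sqrt K$ (Theorems 2 and 3).** A sparse key places a noticeable fraction of its entries very far into the lower tail, where fresh tokens almost never lie. For the Gaussian key, a detector that knows the original biases can weight each $\Delta_t$ by a function of $b_t$. We choose the weight so that each fresh token contributes about $1$ in conditional expectation, and no corpus token contributes more. Exchanging corpus tokens for fresh ones then cannot lower the score.

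## 3 Related work

The closest work is [CGMR24], whose scheme is related to the fixed green list of [ZALW24]. GaussMark [BSR25] and OpenStamp [BRP26] also edit weights, and their detectors use the original model. The effect of fine-tuning on clean text is measured in [GJSV25, BRP26], and [SSH26] bounds the miss probability of a given modified model. We know of no earlier matching bounds in terms of the amount of clean text available to an unrestricted adversary.

Zhang et al. [ZEF+24] remove watermarks using quality and perturbation oracles, which our adversary does not have. Wu and Chandrasekaran [WC24] distinguish diluting a watermark from cancelling it, and cancel a green-list count. Theorem 4 cancels all statistics of the key and the text at once.

Our game is modelled on the *sample amplification* problem of Axelrod, Garg, Sharan and Valiant [AGSV20], whose amplifier has samples but no model. The mixing idea in Theorem 5 is theirs. They also ask how much a weaker verifier helps the amplifier. Theorems 3 and 4 give a nearly quadratic separation of this kind in our game.

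Several tools are borrowed. The exponential tilt behind Lemma 1 is familiar from competing particle systems [RA05]. The Poisson embedding is due to Karlin [K67], and the resulting Gamma posteriors are standard [JLP09]. Tail-count tests follow [DJ04], and related tests are applied to watermarks in [LRW+24]. Moment matching is a standard route to indistinguishability [WY16]. The weight in Theorem 3 comes from Stein's density method [SDHR04].

## 4 Preliminaries and definitions

Fix $\alpha\in(0,1)$ and $\varepsilon>0$, on which implicit constants may depend. The token alphabet is $[n]$, and $n\to\infty$ is the security parameter. *Negligible* means $n^{-\omega(1)}$, and *with high probability* (w.h.p.) means with probability $1-o(1)$. Throughout,
$$n^{\Omega(1)}\le K\le n^{(1-\alpha)/5},\qquad \lambda=\ln^2n,\qquad B=\frac{1-\alpha}{5\alpha}\ln n,\qquad L=\varepsilon\sqrt{2\ln K}.$$
Note that $e^{\alpha B}\ge K$. We write $\varphi$ for the density of $\mathcal N(0,\varepsilon^2)$.

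### 4.1 Language models

After a context $c$, a model outputs token $t$ with probability proportional to $\exp(h_t(c)+b_t)$. The function $h$ is arbitrary, fixed and public. The biases $b\in\mathbb R^n$ are drawn from a public prior.

**Definition 1 (Decaying prior).** A prior with density $f$ is *$\alpha$-decaying* if $f(b+s\mathbf e_t)\le e^{-\alpha s}f(b)$ whenever $b_t\ge0$ and $s\ge0$.

**Definition 2 (Zipf source).** The *Zipf source* has $h=0$ and independent biases with density $\alpha e^{-\alpha b}$ on $[0,\infty)$.

This prior is $\alpha$-decaying, and its token of rank $j$ has weight $e^{b}\approx(n/j)^{1/\alpha}$.

A *corpus* is text sampled from the original model on fixed prompts. It is stopped by a rule that depends only on the text so far, and contains at most $K$ distinct tokens. For the Zipf source we stop when the $K$-th distinct token appears. We write $C$ for the set of corpus tokens.

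Token $t$ is *junk* if $b_t<B$. A Zipf corpus contains no junk w.h.p. (Fact 4). Some such restriction is needed, because otherwise the adversary could print the whole alphabet.

### 4.2 Watermarks

The key $\Delta\in\mathbb R^n$ has i.i.d. entries and is independent of $b$ and the corpus. The published biases are $w=b+\Delta$.

- The *Gaussian key* of [CGMR24] has $\Delta_t\sim\mathcal N(0,\varepsilon^2)$.
- The *sparse key* has $\Delta_t=-B$ with probability $\pi_0=\varepsilon^2/(2B)$, and $\Delta_t=0$ otherwise.

The two keys obey the same distortion bound. If $p$ and $q$ are the original and watermarked next-token distributions, Jensen's inequality gives $\mathbb E\,\mathrm{KL}(p\|q)\le\ln\mathbb Ee^{\Delta_1}-\mathbb E\Delta_1\le\varepsilon^2/2$ for both.

**Definition 3 (Detector).** A *detector* maps a text $x$, a key $\Delta$ and biases $b$ to true or false. It is *key-only* if it ignores $b$. It is *sound* if, uniformly over fixed $x$ and $b$, it outputs true with negligible probability over $\Delta$.

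**Definition 4 (Laundering game).** An unbounded randomized adversary receives $w$ and a corpus, and outputs a text $x$. It *wins with gain $G$* if $x$ contains no junk, $x$ has at least $K+G$ distinct tokens, and the detector outputs false.

We write $S$ for the set of tokens of $x$, and $D=|S|$. The text $x$ may be the concatenation of everything that the adversary publishes.

## 5 Detectors

### 5.1 Detecting from the key and the text

Let $\pi(a)=\Pr[\mathcal N(0,\varepsilon^2)\ge a]$.

> **Algorithm 1: $\mathsf{TailDetect}$**
> 1. If $D\le18\lambda$, return false.
> 2. Let $a=a_D>0$ solve $D\,\pi(a)e^{-4\alpha a}=9\lambda$. Put $\pi=\pi(a)$ and $\rho=\rho_D=e^{-2\alpha a}$.
> 3. Let $N_-$ and $N_+$ count the $t\in S$ with $\Delta_t\le-a$ and with $\Delta_t\ge a$, respectively.
> 4. Return true if and only if $N_-<(1-\rho)D\pi$ or $N_-+N_+>4D\pi$.

**Theorem 1.** *Use the Gaussian key, any $h$, and any $\alpha$-decaying prior. Then $\mathsf{TailDetect}$ is sound, and for some $G=O(Ke^{-2\alpha L})$, every adversary wins with gain $G$ with only negligible probability.*

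> **Algorithm 2: $\mathsf{SparseDetect}$**
> Return true if and only if fewer than $D\pi_0-2\sqrt{D\pi_0\lambda}$ tokens $t\in S$ have $\Delta_t=-B$.

**Theorem 2.** *Use the sparse key, any $h$, and any $\alpha$-decaying prior. Then $\mathsf{SparseDetect}$ is sound, and for some $G=O(\sqrt K\ln^{3/2}n)$, every adversary wins with gain $G$ with only negligible probability.*

Both theorems rest on the following lemma.

**Lemma 1.** *Let the prior be $\alpha$-decaying. Condition on $w$, the corpus, and all key entries other than $\Delta_t$. If $t\notin C$ and $v'<v\le w_t$, then the posterior odds of $\Delta_t=v'$ against $\Delta_t=v$ are at most $e^{-\alpha(v-v')}$ times the prior odds.*

The proofs are in Appendices A.3.1–A.3.3.

### 5.2 Detecting with the original biases

For the Zipf source and $u>0$, define
$$\kappa(u)=n\,\mathbb E\left[1-\exp(-ue^{b_1})\right],\qquad g_u(b)=\int_0^\infty\exp\left(-\alpha v-ue^b(e^v-1)\right)dv.$$
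The function $\kappa$ increases from $0$ to $n$. Since $e^v-1\ge v$, we have $0<g_u(b)\le1/(\alpha+ue^b)$. Put
$$c_0=\frac1{2\alpha^2\varepsilon^2}+\frac1\alpha,\qquad M=c_0+\frac4\alpha+\frac2{\alpha\varepsilon}+3.$$
The next detector uses the sum from $\mathsf{TextDetect}$, with frequent tokens discounted.

> **Algorithm 3: $\mathsf{BiasDetect}$**
> 1. Let $\sigma=\sqrt{D\lambda}$. If $D\le M\sigma$, return false.
> 2. Let $u$ solve $\kappa(u)=D-M\sigma$.
> 3. Return true if and only if $\sum_{t\in S}g_u(b_t)\Delta_t\ge2\varepsilon\sigma/\alpha$.

**Theorem 3.** *Use the Gaussian key and the Zipf source. Then $\mathsf{BiasDetect}$ is sound, and for some $G=O(\sqrt K\ln n)$, every adversary wins with gain $G$ with only negligible probability.*

The proof is in Appendix A.3.4.

## 6 Attacks

In this section the source is the Zipf source, and $u_0$ solves $\kappa(u_0)=K$.

### 6.1 Cancelling the watermark

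Set
$$m=\lceil2\ln K\rceil,\quad y_0=\tfrac12e^{-L},\quad y_1=2me^L,\quad z=\frac{y_0}{2m^2+2},\quad J=[2z,y_0],$$
$$A=\tfrac12y_1^{-\alpha},\qquad P^*=\frac{15m^2y_0^{-\alpha}}{1-\alpha},\qquad\gamma=\frac{(1-2^{-\alpha})A}{P^*}=\Theta\left(\frac{e^{-2\alpha L}}{\ln^{2+\alpha}K}\right).$$
Let $P$ be the unique polynomial of degree less than $m$ such that
$$\int_JP(y)\,y^j\,dy=\int_0^{y_0}y^{j-\alpha}\,dy\qquad(0\le j<m).\tag{1}$$
Define
$$\chi(y)=y^\alpha P(y)\mathbf 1_J(y)+\mathbf 1\{y>y_0\},\qquad r(y)=\mathbf 1\{y\le y_1\}\left(A(y^\alpha-z^\alpha)_+-\gamma\chi(y)\right).$$
The function $r$ is our deletion rule. The function $\chi$ imitates the constant $1$ but vanishes near zero, which keeps $r$ nonnegative.

**Lemma 2.** *We have $0\le r\le1$. Let $Y_s$ have the Gamma density $s^{1-\alpha}y^{-\alpha}e^{-sy}/\Gamma(1-\alpha)$, and put*
$$\psi(s)=\frac{A\alpha z^\alpha}{\Gamma(1-\alpha)}\int_{sz}^\infty\mu^{-1-\alpha}e^{-\mu}\,d\mu.$$
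*Then $\psi(s)\le As^{-\alpha}$ for all $s>0$, and for large $K$,*
$$\left|\mathbb E\,r(Y_s)-\psi(s)+\gamma\right|\le2K^{-2}\qquad\text{whenever }\tfrac12e^{-L}\le s\le2e^L.$$

A *singleton* is a token that occurs exactly once in the corpus. Let $H$ be the number of singletons, and put $G=\lfloor\alpha\gamma K/4\rfloor$.

> **Algorithm 4: $\mathsf{Cancel}$**
> 1. Put $Y(t)=u_0e^{w_t}$. The *pool* is $\{t\notin C:Y(t)\ge z\}$. Independently *mark* each singleton $t$ with probability $r(Y(t))$. Order the pool and the singletons at random.
> 2. Start a list with the repeated corpus tokens, by decreasing count, breaking ties at random.
> 3. Fill $H+G$ further slots. For each, with probability $\gamma/(1+\gamma)$ append the next pool token. Otherwise take the next singleton: append it if it is unmarked, and append the next pool token instead if it is marked.
> 4. If the pool or the singletons run out, replace the list by a uniformly random list of $K+G$ distinct tokens.
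> 5. Simulate a corpus with $K+G$ distinct tokens from an independent draw of the Zipf source. Rename its tokens, by decreasing count, with the entries of the list. Output the result.

**Theorem 4.** *Use the Gaussian key, and let $x$ be the output of $\mathsf{Cancel}$. Then $(x,\Delta)$ is within total variation distance $o(1)$ of $(x',\Delta)$, where $x'$ is a genuine corpus with $K+G$ distinct tokens, independent of $\Delta$. W.h.p. $x$ has no junk, retains all but $o(K)$ corpus tokens, and adds only tokens that are among the $K^{1+o(1)}$ most probable under the original model.*

*In particular, against every sound key-only detector, $\mathsf{Cancel}$ wins w.h.p. with gain $\Omega(Ke^{-2\alpha L}/\ln^{2+\alpha}K)$.*

The proofs are in Appendices A.3.5 and A.3.6.

### 6.2 Diluting the watermark

**Theorem 5.** *For either key, there is an adversary that wins w.h.p. with gain $K^{1/2-o(1)}$ against every sound detector, including those that read $b$.*

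The proof is in Appendix A.3.7.

**Additional discussion.** These results are asymptotic, and we report no experiments. The alphabet is polynomially larger than $K$, which suits an open vocabulary of words better than a small subword tokenizer.

The prior must describe the adversary's actual uncertainty. The upper bounds say nothing if the original biases are known, for instance because they are all zero [GJSV25]. They do not cover an adversary who queries the original model on prompts chosen from $w$. They also use the ban on junk strictly, and for general $h$ they are informative only when natural text avoids junk.

We leave open the polylogarithmic factor between Theorems 1 and 4, and whether Theorem 3 extends to context-dependent sources.

## References

- [AGSV20] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML 2020.
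- [BRP26] M. Bakshi, S. Rastogi, D. Pruthi. OpenStamp: a watermark for open-source language models. arXiv:2608.27899.
- [BSR25] A. Block, A. Sekhari, A. Rakhlin. GaussMark: a practical approach for structural watermarking of language models. arXiv:2501.13941.
- [CGMR24] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.
- [DJ04] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004.
- [GJSV25] T. Gloaguen, N. Jovanović, R. Staab, M. Vechev. Towards watermarking of open-source LLMs. arXiv:2502.10525.
- [JLP09] L. James, A. Lijoi, I. Prünster. Posterior analysis for normalized random measures with independent increments. Scand. J. Statist., 2009.
- [K67] S. Karlin. Central limit theorems for certain infinite urn schemes. J. Math. Mech., 1967.
- [LRW+24] X. Li, F. Ruan, H. Wang, Q. Long, W. Su. Robust detection of watermarks for large language models under human edits. arXiv:2411.13868.
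- [RA05] A. Ruzmaikina, M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. Ann. Probab., 2005.
- [SDHR04] C. Stein, P. Diaconis, S. Holmes, G. Reinert. Use of exchangeable pairs in the analysis of simulations. IMS Lecture Notes 46, 2004.
- [SSH26] P. Shekhar, D. Samaraweera, C. Howard. Watermark evidence under open-weight LLM modification: exact bounds for low-rank output watermarks. arXiv:2611.21702.
- [WC24] Q. Wu, V. Chandrasekaran. Bypassing LLM watermarks with color-aware substitutions. arXiv:2403.14719.
- [WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
- [ZALW24] X. Zhao, P. Ananth, L. Li, Y.-X. Wang. Provable robust watermarking for AI-generated text. ICLR 2024.
- [ZEF+24] H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand: impossibility of strong watermarking for generative models. arXiv:2311.04378.

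## A Appendix

### A.1 Concentration bounds

**Fact 3 (Bernstein and Chernoff).** *If $X$ is a sum of independent indicators and $\mathbb EX\le v$, then for $x>0$,*
$$\Pr[X\ge\mathbb EX+x]\le\exp\left(-\frac{x^2}{2v+2x/3}\right),\qquad\Pr[X\le\mathbb EX-x]\le\exp\left(-\frac{x^2}{2v}\right).$$

We also use a domination principle. If each of $j$ indicators has conditional mean at most $\rho$ given the preceding ones, their sum is stochastically dominated by $\mathrm{Bin}(j,\rho)$. This applies in particular when the bound holds given all the other indicators.

### A.2 The Zipf source

Let token $t$ arrive according to a Poisson process of rate $e^{b_t}$, independently across tokens. Given $b$, the arriving tokens form an i.i.d. sample from the model. Let $C(u)$ be the set of tokens seen by time $u$. Then $|C(u)|$ is binomial with mean $\kappa(u)$. The corpus consists of the arrivals up to the time $U$ at which the $K$-th distinct token appears.

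**Fact 4.** *We have $u_0=\Theta((K/n)^{1/\alpha})$. W.h.p., $u_0/2\le U\le2u_0$, $H\ge\alpha K/2$, and none of the first $2K$ distinct tokens is junk.*

*Proof.* As $u\to0$,
$$\kappa(u)=n\alpha u^\alpha\int_u^\infty(1-e^{-\mu})\mu^{-1-\alpha}\,d\mu\sim\Gamma(1-\alpha)nu^\alpha.$$
Replacing $1-e^{-\mu}$ by $\mu e^{-\mu}$ shows that the expected number of tokens seen exactly once is asymptotic to $\alpha\kappa(u)$. The numbers of tokens seen at least once and at least twice are binomial and monotone in $u$. By Fact 3, $U/u_0\to1$ and $H/K\to\alpha$ in probability, and w.h.p. $2K$ distinct tokens arrive by time $O(u_0)$. The expected number of junk arrivals by that time is $O(nu_0e^B)=O(n^{-3(1-\alpha)/(5\alpha)})$. ∎

Consider the record of arrivals up to a fixed time $u$, or up to $u=U$. If token $t$ arrives $k_t$ times, the likelihood of the record is
$$\prod_t\exp\left(k_tb_t-ue^{b_t}\right).\tag{2}$$

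### A.3 Deferred proofs

#### A.3.1 Proof of Lemma 1

The posterior weight of a key $\Delta$ is its prior weight, times $f(w-\Delta)$, times the probability of the corpus under the biases $w-\Delta$. Changing $\Delta_t$ from $v$ to $v'$ raises $b_t$ from $w_t-v\ge0$ by $v-v'$. This multiplies $f$ by at most $e^{-\alpha(v-v')}$.

The probability of the corpus is a product of softmax probabilities. Since $t\notin C$, the bias $b_t$ occurs only in their denominators, so this product does not increase. ∎

#### A.3.2 Proof of Theorem 1

We use $D\pi\rho^2=9\lambda$ in each application of Fact 3. For a fixed text, $N_-$ and $N_-+N_+$ are binomial with means $D\pi$ and $2D\pi$. Each of the two tests therefore fires with probability at most $e^{-\lambda}$, which proves soundness.

Except with negligible probability, $\max_t|\Delta_t|\le B/2$. On this event every non-junk token satisfies $w_t\ge|\Delta_t|$.

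Fix $D\in[K,n]$, with its parameters $a,\pi,\rho$. The corpus is independent of the key. Hence, except with probability $e^{-\lambda}$,
$$\#\{t\in C:\Delta_t\le-a\}\le K\pi+\rho D\pi.\tag{3}$$

Now condition on $w$, the corpus, the adversary's coins and all the magnitudes $|\Delta_t|$. This determines $S$ and
$$F=\{t\in S\setminus C:a\le|\Delta_t|\le w_t\}.$$
Apply Lemma 1 with $v=|\Delta_t|$ and $v'=-v$. Each $t\in F$ has $\Delta_t<0$ with probability at most $\rho$, even given all the other signs. By domination and Fact 3, except with probability $e^{-\lambda}$,
$$|F|\le4D\pi\quad\Longrightarrow\quad\#\{t\in F:\Delta_t<0\}\le5\rho D\pi.\tag{4}$$
By a union bound, (3) and (4) hold for all $D$ simultaneously, except with negligible probability.

Suppose the output has no junk, has $D\ge K$ distinct tokens, and is not flagged. Then $F$ contains every $t\in S\setminus C$ with $|\Delta_t|\ge a$, and $|F|\le N_-+N_+\le4D\pi$. Therefore
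$$(1-\rho)D\pi\le N_-\le K\pi+6\rho D\pi,$$
that is, $(1-7\rho_D)D\le K$.

Finally, $\rho_D\le\rho_K$. As $a\to\infty$ we have $\ln\pi(a)=-a^2/(2\varepsilon^2)-\ln a+O(1)$. The equation for $a_K$ thus gives $(a_K+4\alpha\varepsilon^2)^2=L^2-O(\ln\ln n)$. So $a_K=L-O(1)$ and $\rho_K=O(e^{-2\alpha L})$. It follows that $D-K=O(Ke^{-2\alpha L})$. ∎

#### A.3.3 Proof of Theorem 2

Soundness follows from the lower tail in Fact 3. Call $t$ *suppressed* if $\Delta_t=-B$. Fix $D\in[K,n]$ and put $\xi=2\sqrt{D\pi_0\lambda}$, which is at most $D\pi_0$ for large $n$. Except with probability $e^{-\lambda}$, the corpus contains at most $K\pi_0+\xi$ suppressed tokens.

Condition on the adversary's input and coins, and suppose $|S|=D$. The set $F=\{t\in S\setminus C:w_t\ge0\}$ is now fixed, and it contains every non-junk token of $S\setminus C$. Apply Lemma 1 with $v=0$ and $v'=-B$. Given the other key entries, each $t\in F$ is suppressed with probability at most $e^{-\alpha B}\pi_0/(1-\pi_0)\le2\pi_0/K$. Except with probability $e^{-\lambda}$, the set $F$ therefore contains at most $2D\pi_0/K+\xi$ suppressed tokens.

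After a union bound over $D$, an unflagged output without junk satisfies
$$D(1-2/K)\le K+6\sqrt{D\lambda/\pi_0}.$$
Since $\lambda/\pi_0=O(\ln^3n)$, this gives $D-K=O(\sqrt K\ln^{3/2}n)$. ∎

#### A.3.4 Proof of Theorem 3

For fixed $x$ and $b$, the score is a centered Gaussian of variance at most $D\varepsilon^2/\alpha^2$. It reaches the threshold with probability at most $e^{-2\lambda}$, which proves soundness.

Fix $D\le n$ with $D>K+(M+2)\sigma$, and let $u$ be the detector's parameter. We show that an unflagged, junk-free output with exactly $D$ distinct tokens has probability at most $3e^{-\lambda}$. A union bound over $D$ then proves the theorem.

Write $g=g_u$, $\mu=ue^b$ and $\theta=\sigma/D$. Then $\theta<1/M\le\alpha/4$ and $\theta D=\lambda/\theta=\sigma$. We have $g(b)=q(b)^{-1}\int_b^\infty q$, where $q(b)=e^{-\alpha b-\mu}$. Hence
$$g'=(\alpha+\mu)g-1\in[-1,0],\qquad g\le1/\alpha,\qquad\mu g\le1.\tag{5}$$

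*Step 1: a lower bound on the score.* Since $K+2\sigma<\kappa(u)\le D$, we have $U\le u$ except with probability $e^{-\lambda}$. Condition on $w$, the adversary's coins, and an arrival record up to time $u$ for which $U\le u$. This fixes $S$, and we suppose $|S|=D$. By (2), the biases are now independent, with densities
$$p_t(b)\propto\exp\left(-\frac{(w_t-b)^2}{2\varepsilon^2}+(k_t-\alpha)b-ue^b\right)\qquad(b\ge0).$$

The map $T(b)=b-\theta g(b)$ is increasing and sends $[B,\infty)$ into $[0,\infty)$. For $b_t\ge B$, put
$$X_t=\ln\frac{p_t(T(b_t))\,T'(b_t)}{p_t(b_t)}.$$
A change of variables gives $\mathbb E[\mathbf 1\{b_t\ge B\}e^{X_t}]\le1$. By independence and Markov's inequality, except with probability $e^{-\lambda}$, either $S$ contains junk or $\sum_{t\in S}X_t\le\lambda$.

With $g$, $g'$ and $\mu$ evaluated at $b_t$,
$$X_t=-\frac{\theta g\Delta_t}{\varepsilon^2}-\frac{\theta^2g^2}{2\varepsilon^2}+(\alpha-k_t)\theta g+\mu(1-e^{-\theta g})+\ln(1-\theta g').$$
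For $v\ge0$, both $1-e^{-v}$ and $\ln(1+v)$ are at least $v-v^2/2$. So (5) gives
$$X_t\ge\theta\left(1-k_tg-g\Delta_t/\varepsilon^2\right)-c_0\theta^2.$$
Summing over a junk-free $S$ and dividing by $\theta$, we obtain
$$\varepsilon^{-2}\sum_{t\in S}g(b_t)\Delta_t\ge D-Z-(c_0+1)\sigma,\qquad Z:=\sum_{t\in[n]}k_tg(b_t).\tag{6}$$

*Step 2: an upper bound on $Z$.* The variable $Z$ does not depend on the adversary, and we bound it unconditionally. By (5), $e^{-\alpha b}\mu g=e^{-\alpha b}+(e^{-\alpha b}g)'$. Thus under the prior,
$$\mathbb E[\mu g]=1-\alpha g(0)=1-e^u\,\mathbb Ee^{-\mu}\le\kappa(u)/n.$$
Using $e^v\le1+v+v^2$ for $v\in[0,1]$ twice,
$$\mathbb E\left[e^{\theta k_tg}\mid b_t\right]=\exp\left(\mu(e^{\theta g}-1)\right)\le1+\mu g\,(\theta+4\theta^2/\alpha).$$
Hence $\mathbb Ee^{\theta Z}\le\exp(\kappa(u)(\theta+4\theta^2/\alpha))$. Except with probability $e^{-\lambda}$, it follows that $Z\le\kappa(u)+(4/\alpha+1)\sigma$.

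The right side of (6) is then at least $(M-c_0-4/\alpha-2)\sigma>2\sigma/(\alpha\varepsilon)$, so the text is flagged. ∎

#### A.3.5 Proof of Lemma 2

*The range of $r$.* Let $\Lambda_j$ be the Legendre polynomials, transported affinely from $[-1,1]$ to $J$. By orthogonality and (1),
$$P=\sum_{j<m}\frac{2j+1}{|J|}\left(\int_0^{y_0}y^{-\alpha}\Lambda_j(y)\,dy\right)\Lambda_j.$$
On $J$ we have $|\Lambda_j|\le1$. Since $|J|=2zm^2$, the interval $[0,y_0]$ corresponds to $[-1-2/m^2,1]$. By Laplace's integral formula, the $j$-th Legendre polynomial is at most $e^{jv}$ in absolute value at $\pm\cosh v$. As $\cosh(2/m)\ge1+2/m^2$, we get $|\Lambda_j|\le e^2$ on $[0,y_0]$ for $j<m$.

Now $|J|\ge y_0/2$ and $\sum_{j<m}(2j+1)=m^2$, so $|P|\le P^*$ on $J$. Thus $|\chi(y)|\le P^*y^\alpha$ for all $y$. For $y\ge2z$ this gives
$$\gamma|\chi(y)|\le(1-2^{-\alpha})Ay^\alpha\le A(y^\alpha-z^\alpha),\tag{7}$$
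while $\chi(y)=0$ for $y<2z$. Therefore $0\le r\le2Ay_1^\alpha=1$.

*The expectation.* Integration by parts gives
$$A\,\mathbb E(Y_s^\alpha-z^\alpha)_+=\frac{As^{1-\alpha}}{\Gamma(1-\alpha)}\int_z^\infty\left(1-(z/y)^\alpha\right)e^{-sy}\,dy=\psi(s).$$
This is at most $As^{-\alpha}$, because $\Gamma(1-\alpha)\ge1$. It also shows that
$$\mathbb E\,r(Y_s)-\psi(s)+\gamma=\gamma\left(1-\mathbb E\chi(Y_s)\right)-\mathbb E\left[\left(A(Y_s^\alpha-z^\alpha)-\gamma\right)\mathbf 1\{Y_s>y_1\}\right].$$

In the stated range of $s$ we have $sy_0\le1$ and $sy_1\ge m$. By (7), the last expectation lies between $0$ and $As^{-\alpha}e^{-sy_1}\le e^{-m}$. For the first term,
$$1-\mathbb E\chi(Y_s)=\frac{s^{1-\alpha}}{\Gamma(1-\alpha)}\left(\int_0^{y_0}y^{-\alpha}e^{-sy}\,dy-\int_JP(y)e^{-sy}\,dy\right).$$
By (1), the Taylor polynomial of $e^{-sy}$ of degree $m-1$ cancels. The remainder is at most $1/m!$ on $[0,y_0]$. Both $\int_0^{y_0}y^{-\alpha}dy$ and $\int_J|P|$ are at most $P^*y_0$. Hence
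$$\gamma\,|1-\mathbb E\chi(Y_s)|\le\frac{2\gamma P^*y_0s^{1-\alpha}}{m!}\le\frac{2Ay_0^\alpha}{m!}\le e^{-m}.$$
Finally, $e^{-m}\le K^{-2}$. ∎

#### A.3.6 Proof of Theorem 4

Condition on an arrival record up to time $U$ with $U/u_0\in[1/2,2]$ and $H\ge\alpha K/2$. The key entries are still i.i.d. with density $\varphi$. By (2), the variables $\mu_t=Ue^{b_t}$ are independent of each other and of the key, with densities proportional to $\mu^{k_t-1-\alpha}e^{-\mu}$ on $[U,\infty)$.

For a key value $v$, put $s(v)=(U/u_0)e^{-v}$. Then $Y(t)=\mu_t/s(\Delta_t)$. We regard $\psi$ as a function of $v$ through $s(v)$, and use a bar for averages against $\varphi$.

*Step 1: the pool.* A token outside $C$ with key value $v$ joins the pool with probability
$$\beta(v)=\min\left\{1,\ \frac{\int_{s(v)z}^\infty\mu^{-1-\alpha}e^{-\mu}\,d\mu}{\int_U^\infty\mu^{-1-\alpha}e^{-\mu}\,d\mu}\right\}.$$
The denominator is $\Theta(n/K)$. Let $\nu=Kz^{-\alpha}/n=K^{1+o(1)}/n$. The fraction is $O(\nu e^{\alpha v})$ for all $v$, and $\Omega(\nu)$ for $|v|\le1$. So $\bar\beta=\Theta(\nu)$, and w.h.p. the pool has between $2K$ and $K^{1+o(1)}$ tokens. In particular it does not run out.

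Given the pool, its key values are i.i.d. with density $\varphi\beta/\bar\beta$. The cap at $1$ is active only for $v=\Omega(\ln n)$. This density is therefore negligibly far from $\varphi\psi/\bar\psi$ in total variation.

*Step 2: the key on the list.* For a singleton, $\mu_t$ is a $\mathrm{Gamma}(1-\alpha)$ variable conditioned to exceed $U$. Removing this conditioning for all singletons costs $O(KU^{1-\alpha})=O(K^{-3})$ in total variation. After doing so, a singleton with key value $v$ is marked with probability $d(v)=\mathbb E\,r(Y_{s(v)})$.

The number of singletons requested is binomial, with mean $(H+G)/(1+\gamma)\le H-\gamma H/4$. Since $\gamma H=K^{1-o(1)}$, w.h.p. they do not run out. So, up to total variation distance $o(1)$, the key values in the slots are i.i.d. with density
$$\zeta=\frac{\varphi\,(1-d)+(\gamma+\bar d)\,\varphi\psi/\bar\psi}{1+\gamma}.$$
Put $\eta=d-\psi+\gamma$. Then $\gamma+\bar d=\bar\psi+\bar\eta$, and
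$$(1+\gamma)(\zeta-\varphi)=-\varphi\eta+\bar\eta\,\varphi\psi/\bar\psi.$$
Thus $\|\zeta-\varphi\|_1\le2\int\varphi|\eta|$.

Lemma 2 gives $|\eta(v)|\le2K^{-2}$ for $|v|\le L$, and $|\eta(v)|\le2+e^{\alpha(v-L)}$ for all $v$. Also $\varphi(L)=O(1/K)$, and $\varphi(L+v)\le\varphi(L)e^{-Lv/\varepsilon^2}$. Hence
$$\int\varphi|\eta|=O\left(\frac1{KL}\right)=o(1/K).$$
There are at most $2K$ slots. The repeated tokens have key values with density $\varphi$, independent of each other and of the slots. So the key values along the entire list are within $o(1)$ of i.i.d. $\varphi$.

*Step 3: the key off the list.* The detector can also read the other entries of $\Delta$. Return to the exact experiment, and condition further on the pool, the marks and the coins that build the list. The list is now fixed, and the key entries are still independent. We claim that w.h.p. over this conditioning, the *multiset* of key values off the list is within $o(1)$ of an i.i.d. $\varphi$ multiset.

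At least $n/2$ tokens lie in neither the corpus nor the pool. Their key values have density $\varphi(1-\beta)/(1-\bar\beta)$, whose chi-squared divergence from $\varphi$ is $O(\nu^2)$. Replacing all these densities by $\varphi$ costs $O(\nu\sqrt n)=o(1)$.

At most $K^{1+o(1)}$ other tokens are off the list. For a pool token, the divergence is at most $\overline{\beta^2}/\bar\beta^2=O(1)$. For a singleton, it is at most the reciprocal of the probability of its status, marked or unmarked. W.h.p. no singleton has a status of probability below $K^{-2}$, so all these divergences are at most $K^2$.

Now shuffle one value of density $\ell\varphi$ with $n'$ independent values of density $\varphi$. The likelihood ratio against an i.i.d. sample is the average of $\ell$ over the $n'+1$ values. The total variation distance is therefore at most $\sqrt{\mathrm{Var}_\varphi(\ell)/n'}$. Taking $n'\ge n/2$, we can replace the remaining densities by $\varphi$ one at a time. The total cost is $K^{2+o(1)}/\sqrt n=o(1)$, since $n\ge K^5$. This proves the claim.

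*Step 4: conclusion.* Remove all conditioning. The joint law of the list and the key is invariant under relabelling the alphabet. It is thus obtained from the key values along the list, together with the multiset off the list, by assigning labels uniformly at random. By Steps 2 and 3, it is within $o(1)$ of the law of a uniformly random list and an independent key. Renaming a simulated corpus by a uniformly random list preserves its law. This proves the first assertion.

W.h.p. $\max_t|\Delta_t|=O(\sqrt{\ln n})$, so every pool token has $e^{b_t}\ge K^{-o(1)}/u_0$. Such a token is not junk, and w.h.p. only $K^{1+o(1)}$ tokens have such a weight. Corpus tokens are not junk by Fact 4. The expected numbers of marked and of unused singletons are $o(K)$, because $\bar d$ and $\gamma$ tend to zero. Finally, a sound key-only detector flags $(x',\Delta)$ with negligible probability, and hence flags $(x,\Delta)$ with probability $o(1)$. ∎

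*Remark.* Step 1 also shows that $\mathsf{TextDetect}$, with any fixed threshold $\tau>0$, allows a linear gain. Output the corpus followed by $cK$ random pool tokens. Prefixes within the corpus are not flagged, by soundness. The key values of pool tokens have bounded second moment, so w.h.p. every later prefix has score $o(K)+O(cK)$. For a small constant $c$, this is below $\tau\varepsilon^2K$.

#### A.3.7 Proof of Theorem 5

Put
$$R=\ln^{2/3}n,\qquad Q=e^{3R},\qquad\delta=\frac1{Q\sqrt K},\qquad G=\left\lfloor\frac{\sqrt K}{4Q^2}\right\rfloor=K^{1/2-o(1)}.$$
The adversary starts a list with the first $\lfloor K/2\rfloor$ distinct corpus tokens. Call their set $C'$. It then extends the list to length $K+G$ and outputs it. At each step, with probability $1-\delta$ it appends the first corpus token not yet listed. Otherwise it appends a sample from the watermarked model, conditioned on being unlisted.

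*Step 1: the remaining mass.* For $V\subset[n]$, let $W(V)=\sum_{t\notin V}e^{b_t}$ and $W'(V)=\sum_{t\notin V}e^{w_t}$. Let $p_V$ and $q_V$ be the original and watermarked distributions conditioned to avoid $V$. For either key, the following hold w.h.p.

1. $\max_t\Delta_t\le R$.
2. At least $4K$ tokens have $\Delta_t\ge0$ and $e^{b_t}\ge(n/(10K))^{1/\alpha}$. Indeed, their number is binomial with mean at least $5K$.
3. $W(C')\le e^RK/u_0$. To see this, let $\kappa(u')=K/4$. W.h.p. $C(u')\subseteq C'$, and $\mathbb E\,W(C(u'))\le\kappa(u')/u'=O(K/u_0)$. Now apply Markov's inequality.

Condition on $b$, $\Delta$ and an initial list with these properties. Whenever $C'\subseteq V$ and $|V|\le3K$, we have $W(V)\le e^RK/u_0$ and
$$\Omega(K/u_0)\le W'(V)\le e^{2R}K/u_0.$$
So for large $n$, if $C'\subseteq V$ and $|V|\le2K$, then
$$q_V(t)\le Q\,p_V(t)\ \text{ for all }t,\qquad q_V([n]\setminus C)=\frac{W'(V\cup C)}{W'(V)}\ge\frac1Q.\tag{8}$$

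*Step 2: an unlimited corpus.* Suppose first that the adversary may read the infinite stream of arrivals. If the listed set is $V$, the next entry has law $(1-\delta)p_V+\delta q_V$. In the genuine order of first appearances, it would have law $p_V$. By (8), the chi-squared divergence between these laws is at most $\delta^2Q$, and so is their KL divergence.

By the chain rule, the total KL divergence is at most $2K\delta^2Q=2/Q$. By Pinsker's inequality, the list, jointly with $(b,\Delta)$, is within $o(1)$ of the list of the first $K+G$ distinct arrivals. That list is independent of $\Delta$ given $b$, so a sound detector flags it with negligible probability. By Fact 4, it has no junk w.h.p.

*Step 3: the actual corpus suffices.* Condition on the stream as well. The corpus cannot run out during the $\lceil K/2\rceil$ steps that bring the list to length $K$. By (8), each of these steps appends a token outside $C$ with conditional probability at least $\delta/Q$. Since $\delta K/(2Q)\ge2G$, w.h.p. at least $G$ of them do.

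From then on, as long as the list has fewer than $K+G$ entries, it contains fewer than $K$ tokens of $C$. The first unlisted arrival is therefore always in the corpus. ∎
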